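\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rank}{\operatorname{rank}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Rea}{\mathcal{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\\}

\title{Partial-realization theory for linear switched systems\\
A short proof by cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a family of input-output maps which has a generalized kernel representation, and whose Hankel sub-matrices $H_{N,N}$, $H_{N+1,N}$ and $H_{N,N+1}$ have equal rank. Petreczky and van Schuppen proved that it has a minimal $(2N+1)$-partial realization by a linear switched system, unique up to isomorphism. They gave two algorithms which compute it, and showed that it is a complete realization if the common rank is that of the full Hankel matrix. We give a short, self-contained proof of these results. It consists in cancelling the factors of a rank factorization of $H_{N,N}$, and it uses no theorem on rational formal power series or on minimal complete realizations.
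\end{abstract}

\section{Introduction}

\head{The main objective of the paper}
Our aim is a simpler proof of the partial-realization theorem of Petreczky and van Schuppen \cite[Theorem 3]{PvS}. The same argument gives their theorems on minimality and on the Kalman--Ho-like algorithm \cite[Theorems 4 and 5]{PvS}. The statements are theirs, and numbers refer to the arXiv version of \cite{PvS}.

\head{The class of linear switched systems}
A linear switched system (LSS) consists of finitely many continuous-time linear systems on one state space. An external signal selects the active one, and the state is kept at each switch. A partial realization is an LSS which reproduces given Markov parameters up to a given order.

\head{Contribution of the paper}
We work with a possibly infinite family of input-output maps which has a generalized kernel representation. The proof is simpler in three respects.
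\begin{itemize}
\item \textbf{One identity gives existence.} Under the rank condition above, a Markov parameter is written in three ways, see (\ref{eq:key}), and a factor is cancelled on each side. No spaces of series, shift operators or truncation maps are needed.
\item \textbf{Complete realization theory is not used.} In \cite{PvS}, uniqueness and completeness are derived from the theory of minimal representations of rational series. Here uniqueness is one more cancellation, and completeness follows from uniqueness.
\item \textbf{The two algorithms are one construction.} They differ only in the choice of a rank factorization, so no separate comparison of their outputs is needed.
\end{itemize}

\head{Related work}
The linear theory goes back to Ho and Kalman \cite{HK} and Tether \cite{Tether}; see also \cite{KFA}. Versions for bilinear and state-affine systems are due to Isidori \cite{Isidori} and Sontag \cite{Sontag}, and Arbib and Manes \cite{AM} treat Hankel matrices categorically. We have not compared our argument line by line with those older proofs. Analogues for discrete-time switched systems and for parameter-varying systems appear in \cite{PBvS,PTM}. The theory of minimal representations is due to Sch\"utzenberger \cite{Sch} and Fliess \cite{Fliess}, and Kiefer \cite{Kiefer} gives a concise account based on the infinite Hankel matrix.

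The closest short argument we know is that of Balle, Quattoni and Carreras \cite[Lemma 1]{BQC}. They match minimal weighted automata with rank factorizations of a Hankel block, through the formula $A_q=O^+H_qR^+$, and we borrow both this viewpoint and the formula. They assume that the block has the rank of the infinite Hankel matrix, and their proof starts from a minimal automaton supplied by the Sch\"utzenberger--Fliess theory. It therefore does not cover partial realizations which are not complete. Our Lemma \ref{lem:main} needs neither the assumption nor that theory.

The remaining ingredients also have precedents. Induction along prefixes and along suffixes appears in Angluin's treatment of closed and consistent observation tables \cite{Angluin}, in its categorical form \cite{CALF}, and, in terms of shifts, in \cite[Appendix B]{PvS}. The stabilizing chains in the proof of Theorem \ref{thm:exist}(c) are classical; see \cite[Section 2]{Kiefer}. Lemma \ref{lem:markov}, which relates trajectories to matrix products, is due to Petreczky \cite{Pet}. We include its proof, so that nothing rests on a citation.

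\head{Outline of the paper}
Sections \ref{sec:informal} and \ref{sec:example} describe the problem and give an example. Sections \ref{sec:lss} and \ref{sec:overview} contain the definitions. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:concl} concludes, and Appendix \ref{app} proves Lemma \ref{lem:markov}.

\section{Informal problem formulation}\label{sec:informal}

The data are matrices $M(w)$, the Markov parameters, indexed by words $w$ in the discrete modes. We look for $A_q,B,C$ of least size such that
\[
M(q_1\cdots q_k)=CA_{q_k}\cdots A_{q_1}B\qquad\text{for } k\le 2N+1 .
\]
Arrange the data in block matrices $H=(M(wv))$ and $H_q=(M(wqv))$, where $v$ and $w$ have length at most $N$. Any solution gives $H=OR$ and $H_q=OA_qR$, where $O$ and $R$ are its observability and reachability matrices. The heart of the proof is the converse. If these equations hold with $O$ injective and $R$ surjective, then $O$ and $R$ are necessarily observability and reachability matrices.

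\section{Numerical example}\label{sec:example}

We use the notation of the later sections. Take modes $a,b$, a scalar input and output, and
\[
A_a=\begin{bmatrix}2&0&0\\0&0&0\\0&1&0\end{bmatrix},\quad
A_b=\begin{bmatrix}0&0&0\\1&0&0\\0&0&0\end{bmatrix},\quad
B_a=B_b=e_1,\quad C_a=C_b=\begin{bmatrix}1&0&1\end{bmatrix}.
\]
Let $\Phi$ consist of the input-output map from the state $e_1$. All entries of a given $M(w)$ are equal, so we treat $M(w)$ as a scalar. For $N=1$, with words ordered as $\epsilon,a,b$,
\[
H=\begin{bmatrix}1&2&0\\2&4&1\\0&0&0\end{bmatrix}
=\begin{bmatrix}1&0\\2&1\\0&0\end{bmatrix}\begin{bmatrix}1&2&0\\0&0&1\end{bmatrix},\quad
H_a=\begin{bmatrix}2&4&1\\4&8&0\\0&0&0\end{bmatrix},\quad
H_b=\begin{bmatrix}0&0&0\\1&2&0\\0&0&0\end{bmatrix}.
\]
The rank condition holds with rank $2$, and the displayed factorization gives
\[
\hat A_a=\begin{bmatrix}2&1\\0&-2\end{bmatrix},\quad
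\hat A_b=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
\hat B=\begin{bmatrix}1\\0\end{bmatrix},\quad
\hat C=\begin{bmatrix}1&0\end{bmatrix}.
\]
This system reproduces $M(w)$ for $|w|\le3$. It is not a complete realization, since it gives $4$ for $w=baaa$, whereas $M(baaa)=0$. For $N=2$, Theorem \ref{thm:exist} yields a complete realization.

\section{Linear switched systems}\label{sec:lss}

\subsection{Notation}
Let $T=[0,\infty)$ and let $Q$ be a finite non-empty set of modes. We write $Q^*$ for the set of words over $Q$, $\epsilon$ for the empty word, and $|w|$ for the length of $w$. For $w=q_1\cdots q_k$, $t\in T^k$ and square matrices $A_q$, put
\[
A_w=A_{q_k}\cdots A_{q_1},\qquad E_w(t)=e^{A_{q_k}t_k}\cdots e^{A_{q_1}t_1},
\]
with $A_\epsilon=E_\epsilon=I$. Thus $A_{wv}=A_vA_w$. The symbol $\partial$ means differentiation once in each time variable, followed by evaluation at zero. For example, $\partial E_w=A_w$.

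Matrices may have infinite index sets. The column span of $X$ is $\IM X$, and its dimension is $\Rank X$. If $X$ has finitely many rows, this is also the dimension of the row span. A \emph{rank factorization} of such an $X$ is an equation $X=OR$ in which $O$ has exactly $\Rank X$ columns. One is obtained by taking a basis of $\IM X$ as the columns of $O$. In any rank factorization, $O$ has a left inverse $O^+$, and $R$ has a right inverse $R^+$ with finitely many non-zero entries. Hence $O$ can be cancelled on the left and $R$ on the right.

\subsection{Definition of linear switched systems}
An LSS $\Sigma$ of dimension $d\ge0$ is given by
\[
\dot x=A_qx+B_qu,\qquad y=C_qx,\qquad q\in Q,\ x\in\RR^d,\ u\in\RR^m,\ y\in\RR^p .
\]
Let $u:T\to\RR^m$ be piecewise continuous, let $w=q_1\cdots q_k$ be non-empty, and let $t\in T^k$. Starting from $x_0$ and spending time $t_i$ in mode $q_i$ for $i=1,\dots,k$, the system reaches
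\begin{equation}\label{eq:state}
x_{u,w}(x_0;t)=E_w(t)x_0+\sum_{i=1}^k\int_0^{t_i}E_{q_i\cdots q_k}(t_i-s,t_{i+1},\dots,t_k)B_{q_i}u(\tau_i+s)\,ds ,
\end{equation}
where $\tau_i=t_1+\dots+t_{i-1}$. Its output is then $C_{q_k}x_{u,w}(x_0;t)$.

\section{Overview of realization theory}\label{sec:overview}

\subsection{Input-output maps and system-theoretic concepts}
An \emph{input-output map} $f$ assigns a vector $f_{u,w}(t)\in\RR^p$ to each triple $(u,w,t)$ as above. Fix a non-empty, possibly infinite, family $\Phi$ of such maps.

A \emph{system} is a pair $(\Sigma,\mu)$, where $\Sigma$ is an LSS and $\mu:\Phi\to\RR^d$ assigns initial states. It is a \emph{realization of $\Phi$} if every $f\in\Phi$ is the output of $\Sigma$ from $\mu(f)$. It is \emph{semi-reachable} if the states $x_{u,w}(\mu(f);t)$ span $\RR^d$. It is \emph{observable} if distinct initial states have distinct input-output maps.

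Put $J=\Phi\cup(Q\times\{1,\dots,m\})$. Let $C$ be the matrix with block rows $C_q$, $q\in Q$. Let $B$ be the matrix, with columns indexed by $J$, whose column $f$ is $\mu(f)$ and whose column $(q,j)$ is $B_qe_j$. A system is then the same thing as a triple $((A_q),B,C)$ of matrices of these shapes. An \emph{isomorphism} to a second system is an invertible matrix $U$ with
\[
A'_qU=UA_q,\qquad B'=UB,\qquad C'U=C .
\]
Isomorphic systems have the same products $CA_wB$.

\subsection{Generalized kernel representation}
\begin{Definition}
The family $\Phi$ has a \emph{generalized kernel representation} if there are analytic functions $g^f_w:T^{|w|}\to\RR^p$ and $G_w:T^{|w|}\to\RR^{p\times m}$, for $f\in\Phi$ and $w\ne\epsilon$, with the following properties.
\begin{itemize}
\item[(K1)] Their values do not change if two adjacent equal letters are merged and their times are added.
\item[(K2)] Their values do not change if a letter with time zero is deleted, provided that it is not the last letter and, in the case of $G$, not the first.
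\item[(K3)] For all $f$, $u$, $w=q_1\cdots q_k$ and $t$,
\[
f_{u,w}(t)=g^f_w(t)+\sum_{i=1}^k\int_0^{t_i}G_{q_i\cdots q_k}(t_i-s,t_{i+1},\dots,t_k)u(\tau_i+s)\,ds .
\]
\end{itemize}
\end{Definition}
\emph{From now on, $\Phi$ is assumed to have a generalized kernel representation.}

\subsection{Generalized Markov parameters}
For $w\in Q^*$, the \emph{Markov parameter} $M(w)$ is a matrix with a block of $p$ rows for each $q\in Q$, and with columns indexed by $J$. In block row $q$, its columns $f$ and $(q_0,j)$ are respectively
\[
\partial\big[f_{0,wq}(t,0)\big]
\qquad\text{and}\qquad
\partial\big[(f_{e_j,q_0wq}-f_{0,q_0wq})(t_0,t,0)\big].
\]
Here $0$ and $e_j$ denote constant inputs. By (K3), the second vector does not depend on $f\in\Phi$.

\begin{Lemma}[\cite{Pet}]\label{lem:markov}
\leavevmode
\begin{itemize}
\item[(i)] A system is a realization of $\Phi$ if and only if $M(w)=CA_wB$ for all $w\in Q^*$.
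\item[(ii)] If the columns of the matrices $A_wB$ span the state space, the system is semi-reachable. If $\bigcap_w\ker CA_w=0$, it is observable.
\end{itemize}
\end{Lemma}
The proof is in Appendix \ref{app}.

\section{Main results of the paper}\label{sec:main}

\subsection{Partial realizations and finite Hankel matrices}
A system is an \emph{$L$-partial realization} of $\Phi$ if $M(w)=CA_wB$ whenever $|w|\le L$. A partial or complete realization is \emph{minimal} if it has the least dimension among those of its kind.

For $K,L\in\mathbb{N}\cup\{\infty\}$, let $H_{K,L}$ be the matrix with block $M(wv)$ in block row $v$ and block column $w$, where $|v|\le K$ and $|w|\le L$. The full Hankel matrix is $H_{\infty,\infty}$. Fix an integer $N\ge0$. The \emph{rank condition at level $N$} is
\begin{equation}\label{eq:rank}
\Rank H_{N,N}=\Rank H_{N+1,N}=\Rank H_{N,N+1}.
\end{equation}
These ranks are finite, because the three matrices have finitely many rows.

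\subsection{Solution of the partial-realization problem}

\begin{Algorithm}\label{alg:col}
Let $c_{w,j}$ denote the columns of $H_{N,N+1}$, and choose a linear isomorphism $S$ from their span onto a space $\RR^r$.
\begin{enumerate}
\item Let column $j$ of $B$ be $Sc_{\epsilon,j}$, for $j\in J$.
\item Let $C$ send each $Sc_{w,j}$ to the part of $c_{w,j}$ in block row $\epsilon$.
\item For each $q$, solve $S^{-1}A_qSc_{w,j}=c_{wq,j}$ ($|w|\le N$, $j\in J$) for $A_q$. Abort if there is no solution.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}[Existence of a partial realization]\label{thm:exist}
\leavevmode
\begin{itemize}
\item[(a)] If (\ref{eq:rank}) holds, Algorithm \ref{alg:col} returns a semi-reachable and observable $(2N+1)$-partial realization $(\Sigma_N,\mu_N)$ of $\Phi$.
\item[(b)] If $\Rank H_{N,N}=\Rank H_{\infty,\infty}$, then (\ref{eq:rank}) holds and $(\Sigma_N,\mu_N)$ is a minimal realization of $\Phi$.
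\item[(c)] If $\Phi$ has a realization of dimension at most $N+1$, then $\Rank H_{N,N}=\Rank H_{\infty,\infty}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}[Minimal partial realization]\label{thm:min}
If (\ref{eq:rank}) holds, then $(\Sigma_N,\mu_N)$ is a minimal $(2N+1)$-partial realization of $\Phi$. All minimal $(2N+1)$-partial realizations are semi-reachable, observable, of dimension $\Rank H_{N,N}$, and isomorphic to one another.
\end{Theorem}

\begin{Remark}
In \cite{PvS}, $N$ and the dimension are positive; we also allow zero. The formula printed there for $C_q$ in the first algorithm selects the same $p$ rows for every $q$. Step 2 selects the rows belonging to $q$, as the proof and the second algorithm of \cite{PvS} do.
\end{Remark}

\subsection{A Kalman--Ho-like algorithm}
For factors of a Hankel matrix, $O_v$ denotes block row $v$ of $O$, and $R_w$ denotes block column $w$ of $R$.

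\begin{Algorithm}\label{alg:fact}
Compute a rank factorization $H_{N+1,N}=\hat OR$.
\begin{enumerate}
\item Put $B=R_\epsilon$ and $C=\hat O_\epsilon$.
\item Let $\Gamma$ and $\Gamma_q$ have the block rows $\hat O_v$ and $\hat O_{qv}$ respectively, for $|v|\le N$.
\item For each $q$, solve $\Gamma A_q=\Gamma_q$ for $A_q$. Abort unless there is exactly one solution.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}[Partial-realization algorithm]\label{thm:alg}
If (\ref{eq:rank}) holds, Algorithm \ref{alg:fact} returns a minimal $(2N+1)$-partial realization of $\Phi$, isomorphic to $(\Sigma_N,\mu_N)$. Under the hypothesis of Theorem \ref{thm:exist}(b) or (c), it returns a minimal realization of $\Phi$.
\end{Theorem}

\section{Proof of the partial-realization theorems}\label{sec:proof}

\subsection{Rank factorizations and partial realizations}
Put $H=H_{N,N}$ and $n=\Rank H$. Let $H_q$ be the matrix with blocks $M(wqv)$, indexed like $H$. For a system, let $\Obs_K$ have the block rows $CA_v$ with $|v|\le K$, and let $\Rea_L$ have the block columns $A_wB$ with $|w|\le L$.

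Every non-empty word of length at most $2N+1$ has the form $wqv$ with $|w|,|v|\le N$. Hence a system is a $(2N+1)$-partial realization if and only if
\begin{equation}\label{eq:char}
H=\Obs_N\Rea_N\qquad\text{and}\qquad H_q=\Obs_NA_q\Rea_N\quad(q\in Q).
\end{equation}
In particular, \emph{every $(2N+1)$-partial realization has dimension at least $n$}. If its dimension is $n$, then $\Obs_N$ and $\Rea_N$ have rank $n$, so it is \emph{semi-reachable and observable} by Lemma \ref{lem:markov}(ii).

\begin{Lemma}\label{lem:main}
Assume (\ref{eq:rank}), and let $H=OR$ be any rank factorization.
\begin{itemize}
\item[(i)] For each $q$ there is exactly one matrix $A_q$ with $H_q=OA_qR$.
\item[(ii)] The system $\Sigma(O,R)$, given by these $A_q$, $B=R_\epsilon$ and $C=O_\epsilon$, is a $(2N+1)$-partial realization of dimension $n$.
\item[(iii)] Every $(2N+1)$-partial realization of dimension $n$ is isomorphic to $\Sigma(O,R)$.
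\end{itemize}
\end{Lemma}

\begin{proof}
(i) The columns of $H_q$ are columns of $H_{N,N+1}$, and its rows are rows of $H_{N+1,N}$. By (\ref{eq:rank}), they lie in the column span and the row span of $H$ respectively. Since $OO^+H=H=HR^+R$, it follows that $OO^+H_q=H_q=H_qR^+R$. So $A_q=O^+H_qR^+$ is a solution. It is unique by cancellation.

(ii) For $|v|,|w|\le N$, locate $M(wqv)$ once in $H_q$ and twice in $H$:
\begin{equation}\label{eq:key}
O_vA_qR_w=M(wqv)=
\begin{cases}
O_vR_{wq}&\text{if }|w|<N,\\
O_{qv}R_w&\text{if }|v|<N.
\end{cases}
\end{equation}
The first line holds for all $v$, so cancelling $O$ gives $R_{wq}=A_qR_w$. The second holds for all $w$, so cancelling $R$ gives $O_{qv}=O_vA_q$. By induction on length, $R_w=A_wB$ and $O_v=CA_v$. Thus $R=\Rea_N$ and $O=\Obs_N$, and (\ref{eq:char}) holds.

(iii) Let $((A'_q),B',C')$ be such a system, and write (\ref{eq:char}) for it as $H=O'R'$ and $H_q=O'A'_qR'$. The columns of $O$ and of $O'$ are two bases of $\IM H$, so $O=O'U$ with $U$ invertible. Cancelling $O'$ in $O'R'=O'UR$ gives $R'=UR$. The blocks indexed by $\epsilon$ give $C=C'U$ and $B'=UB$. Cancelling $O'$ and $R$ in $O'A'_qUR=H_q=O'UA_qR$ gives $A'_qU=UA_q$.
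\end{proof}

\subsection{Proofs of the results on partial realization}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(a) By (\ref{eq:rank}), the domain of $S$ is $\IM H$. Let $O$ be the matrix of $S^{-1}$, and let $R=SH$. Then $H=OR$ is a rank factorization, and the three steps of Algorithm \ref{alg:col} read $B=R_\epsilon$, $C=O_\epsilon$ and $OA_qR=H_q$. So the algorithm returns $\Sigma(O,R)$. Lemma \ref{lem:main} and the remarks preceding it give the claim.

(b) Let $K\ge N$. Each of $H_{K,K}$, $H_{K+1,K}$ and $H_{K,K+1}$ contains $H$ and is contained in $H_{\infty,\infty}$, so each has rank $n$. Thus the rank condition holds at level $K$, and Lemma \ref{lem:main}(ii) gives a $(2K+1)$-partial realization of dimension $n$. This is also a $(2N+1)$-partial realization, so by Lemma \ref{lem:main}(iii) it is isomorphic to $(\Sigma_N,\mu_N)$. As $K$ is arbitrary, $(\Sigma_N,\mu_N)$ reproduces every $M(w)$, and it realizes $\Phi$ by Lemma \ref{lem:markov}(i). It is minimal, because every realization is a $(2N+1)$-partial realization and so has dimension at least $n$.

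(c) Take a realization of dimension $d\le N+1$, and put $V_L=\IM\Rea_L$ and $W_K=\ker\Obs_K$. By Lemma \ref{lem:markov}(i), $H_{K,L}=\Obs_K\Rea_L$, so
\[
\Rank H_{K,L}=\dim V_L-\dim(V_L\cap W_K).
\]
With $V_{-1}=0$ and $W_{-1}=\RR^d$, we have
\[
V_{L+1}=\IM B+\sum_qA_qV_L,\qquad
W_{K+1}=\{x\in\ker C : A_qx\in W_K\text{ for all }q\}.
\]
Each chain is monotone, and each term determines the next. So each chain is constant from its first repetition on, and it changes at most $d$ times before that. Both are therefore constant from index $d-1\le N$ on. Hence $V_N=V_\infty$ and $W_N=W_\infty$, and the two ranks agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
The system $(\Sigma_N,\mu_N)$ attains the lower bound $n$. So the minimal $(2N+1)$-partial realizations are exactly those of dimension $n$. These are semi-reachable and observable, as noted after (\ref{eq:char}), and they are isomorphic by Lemma \ref{lem:main}(iii).
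\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Selecting block rows in $H_{N+1,N}=\hat OR$ gives $H=\Gamma R$ and $H_q=\Gamma_qR$. By (\ref{eq:rank}), $\Gamma$ has $n$ columns, so $H=\Gamma R$ is a rank factorization. Since $R$ can be cancelled, $\Gamma A_q=\Gamma_q$ is equivalent to $\Gamma A_qR=H_q$. By Lemma \ref{lem:main}, the algorithm returns $\Sigma(\Gamma,R)$, which is isomorphic to $(\Sigma_N,\mu_N)$. The other claims now follow from Theorems \ref{thm:exist} and \ref{thm:min}.
\end{proof}

\section{Discussion and conclusions}\label{sec:concl}

Under the rank condition, minimal $(2N+1)$-partial realizations correspond to rank factorizations of $H_{N,N}$. Existence, uniqueness and the correctness of both algorithms all come from this correspondence.

The usual order of the theory can thus be reversed. If $H_{\infty,\infty}$ has finite rank, then $H_{N,N}$ attains that rank for large $N$. Theorems \ref{thm:exist} and \ref{thm:min} then give the existence and uniqueness of a minimal complete realization, which the proofs in \cite{PvS} and \cite{BQC} take as a starting point.

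\appendix
\section{Trajectories and Markov parameters}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:markov}]
(i) Let $F_w(t)$ be the matrix, shaped like $M(w)$, whose block row $q$ has $g^f_{wq}(t,0)$ in column $f$ and $G_{q_0wq}(0,t,0)e_j$ in column $(q_0,j)$. By (K3),
\[
M(w)=\partial F_w .
\]
Indeed, $f_{0,wq}=g^f_{wq}$, and the only term of $f_{e_j,q_0wq}-f_{0,q_0wq}$ which depends on $t_0$ is $\int_0^{t_0}G_{q_0wq}(s,t,0)e_j\,ds$.

Suppose that the system realizes $\Phi$. By (\ref{eq:state}), we may take as kernels
\begin{equation}\label{eq:kernels}
g^f_w=C_{q_k}E_w\,\mu(f),\qquad G_w=C_{q_k}E_wB_{q_1}\qquad(w=q_1\cdots q_k).
\end{equation}
Then $F_w=CE_wB$, and so $M(w)=CA_wB$.

Conversely, suppose that $M(w)=CA_wB$ for all $w$. For $w=q_1\cdots q_k$ and $\alpha\in\mathbb{N}^k$, put $w^\alpha=q_1^{\alpha_1}\cdots q_k^{\alpha_k}$. In $F$, the rules (K1) and (K2) apply to every letter. Hence $F_{w^\alpha}(s)=F_w(\sigma_1,\dots,\sigma_k)$, where $\sigma_i$ is the sum of the $\alpha_i$ times in the $i$th group, and an empty sum is zero. Applying $\partial$ gives the partial derivative of multi-order $\alpha$ at zero:
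\[
D^\alpha F_w(0)=M(w^\alpha)=CA_{q_k}^{\alpha_k}\cdots A_{q_1}^{\alpha_1}B=D^\alpha(CE_wB)(0).
\]
By analyticity, $F_w=CE_wB$. By (K1), $g^f_w(t)=g^f_{wq_k}(t,0)$ and $G_w(t)=G_{q_1wq_k}(0,t,0)$, and these are blocks of $F_w(t)$. So (\ref{eq:kernels}) holds, and (K3) together with (\ref{eq:state}) shows that the system realizes $\Phi$.

(ii) The span of the reachable states is a subspace of $\RR^d$, so it contains the derivatives of any smooth function with values in it. By (\ref{eq:state}), it therefore contains
\begin{align*}
\partial\big[x_{0,wq}(\mu(f);t,0)\big]&=A_w\mu(f),\\
\partial\big[(x_{e_j,q_0w}-x_{0,q_0w})(\mu(f);t_0,t)\big]&=A_wB_{q_0}e_j .
\end{align*}
These are the columns of $A_wB$, which proves the first claim.

If $x_1$ and $x_2$ have the same input-output map, take the input $0$, the word $wq$ and the times $(t,0)$. This gives $C_qE_w(t)(x_1-x_2)=0$ for all $q$, $w$ and $t$. Applying $\partial$ yields $x_1-x_2\in\bigcap_w\ker CA_w$, which proves the second claim.
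\end{proof}

\end{document}
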